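\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{subsection}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Proposition}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[equation]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Spec}{\operatorname{Spec}}

\begin{document}
\title{Prime knots that absorb many figure-eight knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For all $m\geq1$ and $n\geq3m$ we construct infinitely many prime Montesinos knots of unknotting number $n$ whose connected sums with up to $m$ figure-eight knots still have unknotting number $n$. The case $m=1$, $n=3$ is due to Dranowski, Kabkov and Tubbenhauer. In particular, a summand of arbitrarily large unknotting number can be added at no cost.
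\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We show that a prime knot can take on any prescribed number of figure-eight summands without becoming harder to unknot.

\subsection{Motivation}

Let $u(K)$ be the unknotting number of a knot $K$. Treating the summands one at a time gives $u(K\#J)\leq u(K)+u(J)$. Brittenham and Hermiller discovered that this inequality can be strict, and asked whether at least
\[
u(K\#J)\geq\max\{u(K),u(J)\}
\]
always holds \cite[Question~4.1]{BH1}. Say that $K$ \emph{absorbs} $J$ if $u(K\#J)=u(K)$. If their question has a positive answer, then absorption is the most extreme way in which additivity can fail.

The figure-eight knot $F=4_1$ can be absorbed, which saves one crossing change. It is natural to ask how complicated an absorbed knot can be. Summing several known examples does not settle this. It gives a short unknotting sequence for $K\#J$, but $K$ is then itself a connected sum, and we cannot assume that its unknotting number adds up. We need lower bounds that stay sharp as the examples grow.

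\subsection{Contributions}

We build on the theorem of Dranowski, Kabkov and Tubbenhauer that $u(K\#F)=u(K)=3$ for infinite families of two-bridge and Montesinos knots \cite[Section~5]{DKT1}. Write $jF$ for the connected sum of $j$ copies of $F$.
\begin{itemize}
\item \textit{Any number of figure-eights.} For all $m\geq1$ and $n\geq3m$, Theorem~\ref{thm:main} gives infinitely many prime knots $K$ with
\[
u(K)=u(K\#F)=\dots=u(K\#mF)=n<n+m=u(K)+u(mF).
\]
\item \textit{The maximum is attained.} Consequently $u(K\#J)=\max\{u(K),u(J)\}$ occurs for every pair of values $u(J)=m$, $u(K)=n$ with $n\geq3m$. No general lower bound for $u(K\#J)$ in terms of these two numbers can exceed the maximum in this range.
\end{itemize}

The three changes for $4_1\#9_{10}$ were found by Brittenham and Hermiller, who also gave infinitely many $K$ with $u(K\#F)\leq u(K)=4$ \cite[Theorems~1.1 and~3.2]{BH2}. We use their sequence in the local form worked out in \cite{DKT1}. Knots $K$ with $u(K\#3_1)\leq u(K)=3$ appear in \cite{DKT2}, and further pairs that save a change are in \cite[Section~5.5]{DHJM}. We know of no earlier example with $u(K\#J)\leq u(K)$ and $u(J)\geq2$.

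Our lower bound counts positive and negative crossing changes separately, as Livingston does with the signature function \cite{Liv}. One sign is counted by a signature. The other is counted by a linking number, through a spectral invariant in the sense of Viterbo and Schwarz \cite{Vi,Sch}. That estimate is a symplectic counterpart of the Chern--Simons bound of Daemi and Scaduto \cite{DS}. Reading $SU(2)$ representations off a braid goes back to Lin \cite{Lin}, and Floer theory with auxiliary punctures appears in \cite{WW,Ho}. We prove the estimate in the form we need; the result we put forward as new is Theorem~\ref{thm:main}.

\subsection{How to read this paper}

Section~\ref{sec:background} collects conventions and quoted results. Section~\ref{sec:family} defines the knots, unknots them, and counts the negative changes. Section~\ref{sec:positive} counts the positive changes. The symplectic material in Sections~\ref{subsec:polygons} and~\ref{subsec:floer} is used only there.

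\smallskip\noindent\textbf{AI declaration.} This paper was written by an AI system. No computer calculation enters the proofs.

\section{Background and notation}\label{sec:background}

\subsection{Plumbings and continued fractions}\label{subsec:plumbing}

A planar tree with integer weights $b_v$ describes a plumbing of twisted annuli, see e.g.\ \cite{Ga}. The annulus at $v$ has $b_v$ full twists, counted so that the Seifert form satisfies $V(v,v)=b_v$. Its two boundary curves have linking number $-b_v$, so negative weights give positive crossings. If $v,w$ are neighbors, then one of $V(v,w)$, $V(w,v)$ is $\pm1$ and the other is zero. All other entries vanish.

Let $[a_1,\dots,a_r]^-=a_1-1/[a_2,\dots,a_r]^-$, where the empty continued fraction is $\infty$. For a chain of weights $A=(b_1,\dots,b_r)$ put $\langle A\rangle=[2b_1,\dots,2b_r]^-$. Write $[x]$ for the rational tangle of fraction $x$, and $M(x,y,z)$ for the numerator closure of $[x]+[y]+[z]$. A star with central weight zero and arms $A,B,C$, read away from the center, has boundary
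\[
M\bigl(-1/\langle A\rangle,\,-1/\langle B\rangle,\,-1/\langle C\rangle\bigr).
\]
This fixes our mirror convention for tangles. If an arm is a concatenation $C=C'C''$, then its tangle is built by twisting around a copy of $[\langle C''\rangle]$. Replacing this copy by $[\infty]$ shortens the arm to $C'$.

\subsection{Signs of crossing changes}

For a given unknotting sequence, let $n_+$ be the number of positive crossings that are changed, and $n_-$ the number of negative ones.

Throughout, $\sigma$ is the Levine--Tristram signature at $\omega=e^{i\pi/3}$, that is, the signature of $(1-\omega)V+(1-\overline\omega)V^T$. It is additive under connected sum. Changing a negative crossing lowers $\sigma$ by at most two, and changing a positive crossing does not lower it, see e.g.\ \cite{Liv}. Hence every unknotting sequence of $K$ satisfies
\begin{equation}\label{eq:signature}
n_-\geq\sigma(K)/2.
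\end{equation}
For a plumbing along a tree we can rescale the basis by unit complex numbers. Since $|1-\omega|=1$, the form then has the weights on the diagonal, $1$ between neighbors, and zeros elsewhere. For instance, $F$ bounds the chain $(1,-1)$, so $\sigma(F)=0$.

\subsection{Spherical polygons}\label{subsec:polygons}

View $SU(2)$ as the unit quaternions and $S^2$ as the imaginary ones. Conjugation by $e^{\xi}$ is the rotation about $\xi$ through the angle $2|\xi|$. Fix an even $q\geq4$ and put
\[
\vartheta=\pi/q,\qquad \mathcal C=\{e^{\vartheta v}\mid v\in S^2\}.
\]
A product $d$ of two elements of $\mathcal C$ has a unique logarithm with $|\log d|\leq2\vartheta$, and we write $d^t=e^{t\log d}$ for real $t$. For odd $N\geq3$ let
\[
\mathcal M=\{(g_1,\dots,g_N,h_1,h_2)\in\mathcal C^N\times(S^2)^2\mid g_1\cdots g_Nh_1h_2=1\}/SO(3).
\]
If all entries commuted, their product would be $\pm e^{l\vartheta v}$ with $l$ odd, and this is not $1$ because $q$ is even. So $SO(3)$ acts freely, and $\mathcal M$ is a closed symplectic manifold of dimension $2N-2$. It is the reduction of a fusion product of conjugacy classes \cite{AMM}, \cite[Theorem~3.7]{Tr}. We need three facts about its symplectic form $\Omega$.

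\smallskip\noindent\textit{Twists are Hamiltonian.} The braid group on $N$ strands acts symplectically, the generator $\tau_i$ sending $(g_i,g_{i+1})$ to $(g_ig_{i+1}g_i^{-1},g_i)$. After scaling $\Omega$ by a nonzero constant independent of $q$ and $N$, the smooth function
\[
f_i=|\log(g_ig_{i+1})|^2,\qquad 0\leq f_i\leq4\vartheta^2,
\]
has the following Hamiltonian flow. At time $t$ it conjugates $g_i$ and $g_{i+1}$ by $(g_ig_{i+1})^{-t}$ and fixes the other entries. Its time-one map is thus $\tau_i^{-2}$. This is Goldman's twist flow \cite{Go}; see \cite[Sections~4 and~5]{Tr}.

\smallskip\noindent\textit{Areas are quantized.} There is a constant $\kappa>0$, independent of $q$ and $N$, such that
\begin{equation}\label{eq:periods}
\Omega\bigl(H_2(\mathcal M;\Z)\bigr)\subset\hbar\Z,\qquad\hbar=\kappa\vartheta.
\end{equation}
Indeed, $\mathcal C$ and $S^2$ correspond to the weights $1$ and $q/2$ at level $q$, so they are prequantizable at that level \cite[Proposition~3.11]{Me}. Hence $q$ times the level-one form is integral on the set where the product is $1$ \cite[Propositions~3.6 and~3.8]{Kr}. This set is an $SO(3)$-bundle over $\mathcal M$, so twice any class in $H_2(\mathcal M;\Z)$ lifts to it.

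\smallskip\noindent\textit{Caps are Lagrangian.} Let $\Lambda\subset\mathcal M$ be given by $g_2g_3=\dots=g_{N-1}g_N=1$. There $g_1h_1h_2=1$, and $SO(3)$ acts simply transitively on such triples. Fixing one with $g_1=e^{\vartheta\mathbf i}$ identifies $\Lambda$ with $(S^2)^{(N-1)/2}$. Fuse the pairs $(g_{2i},g_{2i+1})$ first. Each pair runs through one orbit in the identity level set of its moment map, where its two-form vanishes. The remaining fusion terms vanish because these moment maps are constant. So $\Lambda$ is a simply connected Lagrangian.

\subsection{A minimal Floer primer}\label{subsec:floer}

Let $L_0,L_1\subset\mathcal M$ be closed simply connected Lagrangians with a common point $p_0$. A \emph{chord} of a Hamiltonian $H\colon[0,1]\times\mathcal M\to\R$ is a trajectory $\gamma$ from $L_0$ to $L_1$. We only count chords in the component of the path space that contains the constant path $p_0$. They are the critical points of the \emph{action}
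\[
\mathcal A(\gamma)=\int_0^1H_s(\gamma(s))\,ds-(\text{signed area of a strip from $p_0$ to $\gamma$}).
\]
By \eqref{eq:periods} and simple connectivity, the action is defined modulo $\hbar$. All real lifts of the actions of chords form a closed nowhere dense set $\Spec(H)$.

For $r<r'<r+\hbar/2$ outside the spectrum, let $HF^{(r,r')}(H)$ be the ungraded Floer homology over $\F$ in this action window. The strips used to define it, and the maps below, have energy less than $\hbar$. No disc or sphere can bubble off, so Floer's construction applies without a monotonicity assumption, as in Chekanov's work \cite{Fl,Ch,Oh}. We use its standard properties.
\begin{enumerate}[label=(F\arabic*)]
\item The group is zero if $(r,r')$ misses the spectrum. For $r<r'<r''$ there is an exact triangle $HF^{(r,r')}\to HF^{(r,r'')}\to HF^{(r',r'')}\to HF^{(r,r')}$.
\item Suppose $\int\max(H'_s-H_s)\,ds\leq\delta$ and $\int\max(H_s-H'_s)\,ds\leq\delta'$, where $\delta,\delta'\geq0$ and $\delta+\delta'<\hbar/10$. Then there are continuation maps from $H$ to $H'$ raising the window by $\delta$, and from $H'$ to $H$ raising it by $\delta'$. They commute with the maps in (F1). Both composites are the natural maps raising the window by $\delta+\delta'$.
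\item Suppose the time-one image of $L_0$ meets $L_1$ cleanly, and $(r,r')$ contains just one point of the spectrum. Then $HF^{(r,r')}(H)$ is the total $\F$-homology of the manifold of chords with that action \cite[Theorem~3.4.11]{Po}.
\end{enumerate}

Fix $0<\rho<\hbar/10$. If $\pm\rho\notin\Spec(H)$ and $HF^{(-\rho,\rho)}(H)\cong\F$, put
\[
c(H)=\inf\{r\mid HF^{(-\rho,r)}(H)\to HF^{(-\rho,\rho)}(H)\text{ is onto}\}.
\]
By (F1) this number lies in $\Spec(H)\cap(-\rho,\rho)$.

\begin{Lemma}\label{lem:stability}
Let $H,H'$ be as in \textup{(F2)}, with both spectra at distance more than $\delta+\delta'$ from $\pm\rho$. If $c(H)$ is defined, then so is $c(H')$, and
\[
c(H)-\delta'\leq c(H')\leq c(H)+\delta.
\]
\end{Lemma}
\begin{proof}
By (F1), raising an endpoint $\pm\rho$ by at most $\delta+\delta'$ changes none of the groups. The continuation maps are therefore mutually inverse isomorphisms on $HF^{(-\rho,\rho)}$. For $r$ slightly above $c(H)$, the generator comes from $HF^{(-\rho,r)}(H)$, so its image comes from $HF^{(-\rho,r+\delta)}(H')$. This is the second inequality. The first follows by symmetry.
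\end{proof}

\section{A family of partners for many figure-eights}\label{sec:family}

\subsection{The family}

We use two blocks of weights,
\[
X=(6,1,2,-2,-1,-1),\qquad Y=(6,-1).
\]
Fix $m\geq1$ and $n\geq3m$. Let $C$ consist of $m$ copies of $X$ followed by $n-3m$ copies of $Y$. For $k\geq1$ let $K_k=K_k^{m,n}$ be the boundary of the star with central weight zero and arms
\[
(1,1),\qquad(-1,-1,-k),\qquad C.
\]
The tree has a perfect matching, so $V-V^T$ is unimodular and the boundary is a knot. It is the Montesinos knot
\begin{equation}\label{eq:family}
K_k=M\Bigl(-\frac23,\ \frac{4k-1}{6k-2},\ -\frac1{\langle C\rangle}\Bigr).
\end{equation}

\begin{Theorem}\label{thm:main}
Let $m\geq1$ and $n\geq3m$. The knots $K_k$ are prime and pairwise distinct. For all sufficiently large $k$ and all $0\leq j\leq m$,
\[
u(K_k\#jF)=n,\qquad\text{whereas}\qquad u(K_k)+u(jF)=n+j.
\]
\end{Theorem}

All entries of the continued fraction $\langle C\rangle$ are even and nonzero, so $1<|\langle C\rangle|<\infty$. Thus none of the fractions in \eqref{eq:family} is an integer or $\infty$. The double branched cover is then Seifert fibered over $S^2$ with three exceptional fibers. It is irreducible, so $K_k$ is prime. The double branched cover of $jF$ has first homology $(\Z/5)^j$, which gives $u(jF)=j$ by Wendt's bound \cite{We}. The same bound shows that any knot absorbing $mF$ has unknotting number at least $m$, so the condition $n\geq3m$ is optimal up to the factor three.

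The upper bound is Proposition~\ref{prop:upper}. The lower bound combines Propositions~\ref{prop:negative} and~\ref{prop:positive}, and Lemma~\ref{lem:linking} tells the knots apart.

\subsection{The first two examples}

One block has fraction
\begin{equation}\label{eq:block}
\langle X\rangle=[12,2,4,-4,-2,-2]^-=\frac{869}{76}=11+\frac{33}{76}.
\end{equation}
So for $(m,n)=(1,3)$ the last fraction in \eqref{eq:family} is $-76/869$. For $(m,n)=(2,6)$ it is $-70072/801217$. For large $k$ the latter knot needs six changes, and so do its sums with $4_1$ and with $4_1\#4_1$.

\subsection{Three changes for every figure-eight}

The geometric input is the following move.

\begin{Lemma}[{\cite[Section~5.4]{DKT1}}]\label{lem:move}
Tie a figure-eight knot into a suitable strand of the rational tangle $[33/76]$. Three crossing changes, together with isotopies fixing the endpoints, turn the result into $[\infty]$.
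\end{Lemma}

In \cite{DKT1} the two-bridge partners are the numerator closures of $[33/76]+[l]$, and every move in the proofs there avoids the disc containing the $l$ half-twists. Four Reidemeister moves show that the outside of this disc is the rational tangle with a figure-eight tied in. After three changes the outside reduces to two caps, which is $[\infty]$. The mirror convention does not matter, since $F$ is amphichiral.

\begin{Proposition}\label{prop:upper}
For all $k\geq1$ and $0\leq j\leq m$ we have $u(K_k\#jF)\leq n$.
\end{Proposition}
\begin{proof}
We remove the blocks of $C$ from the outer end, turning the tangle of each into $[\infty]$ as in Section~\ref{subsec:plumbing}. One crossing change alters a weight by one. So a block $Y$ costs one change, since $\langle6,0\rangle=\infty$. A block $X$ costs three, since
\[
\langle6,1,2,0,-2,-1\rangle=\langle6,1,0,-1\rangle=\langle6,0\rangle=\infty.
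\]
If a figure-eight summand is still present, we remove $X$ differently. By \eqref{eq:block} its tangle is $[33/76]+[11]$. Slide the summand along the knot into $[33/76]$ and apply Lemma~\ref{lem:move}. Three changes now remove both the block and the summand.

After $(n-3m)+3m$ changes, all blocks and all $j$ summands are gone. What is left is the numerator closure of $[-2/3]+[(4k-1)/(6k-2)]$. This two-bridge knot has determinant $|3(4k-1)-2(6k-2)|=1$, so it is trivial.
\end{proof}

\subsection{Why \texorpdfstring{$m$}{m} negative crossings must change}

\begin{Proposition}\label{prop:negative}
For all $k\geq1$ and $j\geq0$ we have $\sigma(K_k\#jF)=2m$. Hence every unknotting sequence of this knot has $n_-\geq m$.
\end{Proposition}
\begin{proof}
Since $\sigma(F)=0$ we may take $j=0$. Let $v_1,v_2$ be the vertices of the arm $(1,1)$. The vector $z=v_1-v_2$ pairs to $1$ with the center and is orthogonal to all other vertices. So $z$ and the center span a nondegenerate plane of signature zero. Its orthogonal complement is isometric to $z^\perp/z$, which is the orthogonal sum of $v_2$ and the other two arms. The vertex $v_2$ contributes $+1$. In the arm $(-1,-1,-k)$, the sum of the first two vertices is orthogonal to both of them and pairs to $1$ with the third. By the same argument this arm contributes $-1$. Thus $\sigma(K_k)$ is the signature of the chain $C$.

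Diagonalize $C$ from its outer end. A pivot $p$ lowers the next weight by $1/p$. Suppose we reach a block with its outermost weight lowered by $\varepsilon\in[0,1/3]$. For $Y$ the pivots are $-1-\varepsilon$ and $6+1/(1+\varepsilon)$, which contribute zero. For $X$ and $\varepsilon>0$ they are
\[
-1-\varepsilon,\quad-\frac{\varepsilon}{1+\varepsilon},\quad\frac{1-\varepsilon}{\varepsilon},\quad
\frac{2-3\varepsilon}{1-\varepsilon},\quad\frac{1-2\varepsilon}{2-3\varepsilon},\quad\frac{4-9\varepsilon}{1-2\varepsilon}.
\]
Two are negative and four positive, so they contribute $2$. For $\varepsilon=0$ the second and third pivots are replaced by the block $\left(\begin{smallmatrix}0&1\\1&-2\end{smallmatrix}\right)$ of signature zero, and the others are as displayed. In every case the last pivot is at least $3$, so the next block again has $\varepsilon\in[0,1/3]$. By induction the signature is $2m$. Now use \eqref{eq:signature}.
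\end{proof}

\section{Why \texorpdfstring{$n-m$}{n-m} positive crossings must change}\label{sec:positive}

So far the parameter $k$ has played no role. Its purpose is to make a linking number visible to unknotting sequences.

\subsection{The linking number of a twist box}

Consider a knot diagram containing a box in which two oppositely oriented vertical strands make $k$ full twists with positive crossings. Let $T$ be the tangle outside the box, and call the knot $T(k)$. One strand of $T$ joins the two upper ends of the box, and the other joins the two lower ends. Replacing the box by a cup and a cap closes them up to a two-component link. Let $a(T)$ be its linking number.

The knot $K_k\#jF$ has this form. The box holds the twists of the annulus of weight $-k$, and $T$ does not depend on $k$.

\begin{Lemma}\label{lem:linking}
For $K_k\#jF$ we have $a(T)=n-m$. The knots $K_k$ are pairwise distinct.
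\end{Lemma}
\begin{proof}
Local knots do not affect linking numbers, so take $j=0$. The link bounds the plumbing with the vertex of weight $-k$ deleted. All arms now have even length, so each vertex at odd distance from the center has exactly two neighbors. A suitably signed sum $z$ of the vertices at even distance is therefore a primitive vector in the kernel of $V-V^T$. This kernel is generated by either boundary component, so the two components represent $z$ and $-z$. No two vertices in $z$ are adjacent. Adding their weights gives
\[
a(T)=-V(z,z)=-\bigl(0+1-1+m(1-2-1)-(n-3m)\bigr)=n-m.
\]
By the skein relation, the quadratic coefficient of the Conway polynomial grows by $n-m>0$ from $K_k$ to $K_{k+1}$.
\end{proof}

\begin{Proposition}\label{prop:positive}
Fix an integer $n$ and a tangle $T$ with $a=a(T)>0$. For all sufficiently large $k$, every unknotting sequence of $T(k)$ with at most $n$ changes has $n_+\geq a$.
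\end{Proposition}

The idea is as follows. We take $\vartheta$ of order $1/\sqrt k$ and insert the $k$ twists gradually. This raises $c$ from zero to almost $4a\vartheta^2$. Changing a positive crossing lowers $c$ by at most $4\vartheta^2$, changing a negative crossing does not lower it, and the unknot has $c=0$. All these quantities are much smaller than $\hbar=\kappa\vartheta$.

\subsection{Colorings at a small angle}

A \emph{coloring} assigns an element of $\mathcal C$ to each arc of an oriented diagram. When a strand passes under the color $g$ at a crossing of sign $\pm$, its color changes from $h$ to $g^{\pm1}hg^{\mp1}$. These are the Wirtinger relations. So the colorings of $T$, their first-order deformations and the colors at the four ends do not depend on the diagram of $T$.

Let $x,y$ be the colors just above and below the box on the downward strand, and $x',y'$ those on the upward strand. The loop around the box gives
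\[
d:=x'x^{-1}=y'y^{-1}.
\]
Turning the diagram over if necessary, we assume that the downward strand passes under at the top crossing of the box. One full twist then conjugates both colors by $d$. For real $t\geq0$, a \emph{$t$-coloring} is a coloring of $T$ with
\[
x=e^{\vartheta\mathbf i}\qquad\text{and}\qquad y=d^txd^{-t}.
\]
The equation $y'=d^tx'd^{-t}$ follows. The constant coloring is a $t$-coloring for every $t$. We rescale the parameter by
\[
\lambda=4a\vartheta^2t.
\]

\begin{Lemma}\label{lem:colorings}
For small $\vartheta$ there is a smooth function $S$ on $[0,\pi]$, zero at the ends and positive in between, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item As $\vartheta\to0$, the function $S$ tends to $\sin$ with all derivatives.
\item The nonconstant $t$-colorings form one circle for each solution of
\begin{equation}\label{eq:branches}
\lambda S(\Psi)=\Psi+2\pi l,\qquad0<\Psi<\pi,\quad l\in\Z_{\geq0}.
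\end{equation}
The circles vary smoothly with $\Psi$ and shrink to the constant coloring as $\Psi\to0$. On them, $|\log d|=2a\vartheta^2S(\Psi)$.
\item For $\lambda=0$ there is no circle, and for $\lambda=2$ there is exactly one. In both cases, the only first-order deformations of $t$-colorings are those tangent to a circle.
\end{enumerate}
\end{Lemma}
\begin{proof}
Fix a diagram of $T$. Write $x=e^{\vartheta v}$ and $y=e^{\vartheta w}$ with $v=\mathbf i$, and regard the relations as equations for the axes of the other arcs. At $\vartheta=0$ they say that the axis is constant along each strand, which has a unique and nondegenerate solution. By compactness and the implicit function theorem, for small $\vartheta$ each $w\in S^2$ extends to a unique coloring of $T$. It is nondegenerate and smooth in $(w,\vartheta)$. For $w=\pm v$ the axes stay constant along the strands, so $d=1$.

Following the upper strand gives $x=\ell x'\ell^{-1}$, where $\ell$ is the product of the colors it passes under, with signs as exponents. The signed number of passages under the lower strand is $a$. So $\log\ell=\vartheta(a'v+aw)+O(\vartheta^2)$ for some integer $a'$. Since $d=\ell^{-1}x\ell x^{-1}$ and $vw-wv=2v\times w$, we get
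\[
\log d=2a\vartheta^2\eta_\vartheta(w),\qquad\eta_0(w)=v\times w,\qquad\eta_\vartheta(\pm v)=0,
\]
with $\eta$ smooth in $(w,\vartheta)$. Let $P(w)$ be the result of rotating $v$ about $\eta_\vartheta(w)$ through the angle $\lambda|\eta_\vartheta(w)|$. The $t$-colorings are the fixed points of $P\colon S^2\to S^2$, and their first-order deformations form the kernel of $dP-\mathrm{id}$. The pole $v$ is fixed and $-v$ is not.

Everything commutes with rotation about $v$, so take $w=\cos\psi\,\mathbf i+\sin\psi\,\mathbf j$ with $0\leq\psi\leq\pi$. The vector $\eta_\vartheta/\sin\psi$ is smooth and equals $\mathbf k$ at $\vartheta=0$. Hence $\eta_\vartheta=S\nu$, where $\nu$ is a smooth unit vector close to $\mathbf k$ and $S/\sin\psi$ is smooth and close to $1$. The elements $dx=x'$ and $dy=y'$ have equal real parts. This gives $\nu\cdot v=\nu\cdot w$ for $0<\psi<\pi$, and at the ends by continuity. So $w$ is obtained from $v$ by a rotation about $\nu$. Its angle $\Psi$ is smooth in $(\psi,\vartheta)$, and equals $\psi$ if $\vartheta=0$ or $\psi\in\{0,\pi\}$. We may therefore use $\Psi$ as the coordinate on $[0,\pi]$. The equation $P(w)=w$ becomes \eqref{eq:branches}, which proves (a) and (b).

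For $\lambda=0$ the map $P$ is constant. For $\lambda=2$ only $l=0$ can occur. The function $S(\Psi)/\Psi$ is $C^1$-close to $\sin\Psi/\Psi$, so it takes the value $1/2$ exactly once. In the limit $\vartheta=0$, the map $P$ preserves longitude and sends $\psi$ to $2\sin\psi$. Its derivative is $2\cdot\mathrm{id}$ at the pole, and has the eigenvalue $2\cos\psi<0$ on the fixed circle. So for small $\vartheta$ the map $dP-\mathrm{id}$ is invertible at the pole and nonzero on the circle. This proves (c).
\end{proof}

\subsection{Crossing changes as Hamiltonians}\label{subsec:hamiltonians}

Take an unknotting sequence of $T(k)$. As usual, its changes can be made simultaneously, along disjoint arcs attached to the knot. The box is a regular neighborhood of one more such arc, so by general position the other arcs miss it. Hence all changes are visible in some diagram of $T$.

Put the point at infinity on the arc colored $x$, next to the box, and place the box at the top. Rotate each crossing to be changed so that one of its strands points up and the other down. Now pull the maxima up and the minima down. We obtain a plat on an odd number $N$ of strands, with the first strand running through infinity and the others capped in adjacent pairs. Number the strands so that $\tau_i$ is a positive crossing of downward strands. Read from the top, the braid is $\tau_1^{-2k}$ followed by some braid $\beta$. At each level let $g_i$ be the color of the $i$th strand if it points down, and the inverse color if it points up. The coloring rule is then the braid action of Section~\ref{subsec:polygons}.

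Set
\[
L_0=\Lambda,\qquad L_1=\beta^{-1}(\Lambda),
\]
and let $p_0\in L_0\cap L_1$ be the constant coloring. Let $H^t$ be the Hamiltonian $tf_1$, reparametrized to run during the first half of the time interval. A point of $L_0$ is a choice of colors at the maxima, and the flow takes it to $L_1$ exactly when the colors match at the minima. Thus the trajectories of $H^t$ from $L_0$ to $L_1$ are the $t$-colorings. Linearizing, the common tangent vectors of $L_1$ and the image of $L_0$ are the first-order deformations. By Lemma~\ref{lem:colorings}(c), the intersection is clean for $\lambda=0$ and $\lambda=2$.

The function $f_1\geq0$ vanishes at $p_0$, so $p_0$ is a constant chord of action zero. The other chords lie on the \emph{branches} $\lambda=(\Psi+2\pi l)/S(\Psi)$, one for each $l$. Chords are critical points of the action, and $f_1=|\log d|^2$ along them. So on a branch
\begin{equation}\label{eq:action}
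d\mathcal A=f_1\,dt=a\vartheta^2S^2\,d\lambda=a\vartheta^2\bigl(S-(\Psi+2\pi l)S'\bigr)\,d\Psi.
\end{equation}

Changing a marked positive crossing inserts some $\tau_i^{2}$ into $\beta$, and changing a marked negative crossing inserts some $\tau_i^{-2}$. Let $\beta'$ be the part of $\beta$ above the crossing. We attach to the change the Hamiltonian $-f_i\circ\beta'$ in the first case and $f_i\circ\beta'$ in the second. Let $G$ run these one after another, from the top down, during the second half of the time interval. Then
\begin{equation}\label{eq:cost}
\int\max G_s\,ds\leq4\vartheta^2n_-,\qquad\int\max(-G_s)\,ds\leq4\vartheta^2n_+.
\end{equation}
The chords of $H^k+G$ are colorings of the changed diagram. It is a diagram of the unknot, so the only chord is $p_0$. Each $f_i\circ\beta'$ vanishes at $p_0$, because the two strands point in opposite directions. Therefore
\begin{equation}\label{eq:unknot}
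\Spec(H^k+G)=\hbar\Z.
\end{equation}

\subsection{Following the action}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
For $\lambda>1$ let $\psi_\lambda\in(0,\pi)$ be the solution of $\lambda\sin\psi=\psi$, and put
\[
E(\lambda)=\int_0^{\psi_\lambda}(\sin\psi-\psi\cos\psi)\,d\psi=2-2\cos\psi_\lambda-\psi_\lambda\sin\psi_\lambda.
\]
Then $E>0$ and $E'(\lambda)=\sin^2\psi_\lambda$, and $E(\lambda)\to4$ as $\lambda\to\infty$. Fix $R>2$ with $aE(R)>4(a-1)$. Given a large $k$, let $q$ be the largest even integer for which $\lambda_k=4a\vartheta^2k$ is at least $R$. Then $\lambda_k\leq R+1$, and $\vartheta\to0$ as $k\to\infty$.

Apply Section~\ref{subsec:hamiltonians} to an unknotting sequence of $T(k)$ with at most $n$ changes. The manifold $\mathcal M$ depends on the sequence, but $S$ and $\hbar$ do not. All error terms below therefore depend only on $T$, $R$ and $n$.

\smallskip\noindent\textit{Choosing the window.} Only branches with $l\leq R+1$ meet the range $0\leq\lambda\leq R+1$. By \eqref{eq:action}, the action varies by $O(\vartheta^2)$ on each of them. So modulo $\hbar$, the union of the spectra of all $H^t$ in this range lies in a bounded number of intervals of length $O(\vartheta^2)$. As $\hbar=\kappa\vartheta$, we can choose $\rho\in(\hbar/20,\hbar/10)$ such that $\pm\rho$ has distance more than $\vartheta^{3/2}$ from this union.

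At $t=0$ the only chord is the transverse point $p_0$, so $c(H^0)$ is defined. Increase $t$ in small steps and apply Lemma~\ref{lem:stability} with $\delta'=0$. We find that $c(\lambda):=c(H^t)$ is defined, Lipschitz and nondecreasing for $0\leq\lambda\leq R+1$.

\smallskip\noindent\textit{Leaving the constant coloring.} At $\lambda=2$ the chords are $p_0$ and one circle. The circle lies on the branch $l=0$, which tends to $p_0$ as $\Psi\to0$. Integrating \eqref{eq:action} along this branch gives it the action
\[
\alpha=a\vartheta^2\bigl(E(2)+o(1)\bigr)\in(0,\rho).
\]
By (F3), the groups $HF^{(-\rho,\alpha/2)}$ and $HF^{(\alpha/2,\rho)}$ have dimensions one and two. If the first mapped onto $HF^{(-\rho,\rho)}\cong\F$, then the second would vanish by (F1). Hence $c(2)=\alpha$.

\smallskip\noindent\textit{The rate of growth.} For $2\leq\lambda\leq R$ we now have $0<c(\lambda)<\hbar$, so $c(\lambda)$ is the action of a chord on some branch. Every solution of \eqref{eq:branches} in this range satisfies
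\[
S(\Psi)\geq\sin\psi_\lambda-o(1),
\]
uniformly in $\lambda$. For $l\geq1$ this holds because $S\geq2\pi/\lambda>\psi_\lambda/\lambda$. For $l=0$ it holds because $S(\Psi)/\Psi$ converges uniformly to the strictly decreasing function $\sin\Psi/\Psi$, which forces $\Psi=\psi_\lambda+o(1)$. In particular, these solutions stay in a compact subset of $(0,\pi)$.

By Sard's theorem, almost every $\lambda$ is a regular value on all branches. Near such a value, the graph of $c$ lies in a finite union of smooth graphs whose slopes $a\vartheta^2S^2$ are given by \eqref{eq:action}. If $c$ is differentiable there, its derivative is one of these slopes. Thus $c'(\lambda)\geq a\vartheta^2(E'(\lambda)-o(1))$ almost everywhere. Since $c$ is Lipschitz we may integrate, and for large $k$ we get
\[
c(H^k)=c(\lambda_k)\geq c(R)\geq a\vartheta^2\bigl(E(R)-o(1)\bigr)>4(a-1)\vartheta^2.
\]

\smallskip\noindent\textit{Comparing with the unknot.} For large $k$ we have $4n\vartheta^2<\vartheta^{3/2}$. By \eqref{eq:cost} and \eqref{eq:unknot}, Lemma~\ref{lem:stability} applies to $H^k$ and $H^k+G$. It gives
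\[
0=c(H^k+G)\geq c(H^k)-4\vartheta^2n_+>4\vartheta^2(a-1-n_+).
\]
Hence $n_+\geq a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k$ so large that Proposition~\ref{prop:positive} applies to $K_k\#jF$ for all $0\leq j\leq m$. By Proposition~\ref{prop:upper}, a shortest unknotting sequence of this knot has at most $n$ changes. By Lemma~\ref{lem:linking} and Proposition~\ref{prop:positive} it has $n_+\geq n-m$, and by Proposition~\ref{prop:negative} it has $n_-\geq m$. So it has exactly $n$ changes.
\end{proof}

\begin{Remark}[Two-bridge partners]
The two short arms are there to hide the twist box from $\sigma$. One can instead take the chain of $m$ copies of $X$ and replace its first weight by $-k$. This gives a two-bridge knot $K$ with $a(T)=2m$ and $\sigma(K)=2m-2$. For large $k$ and $0\leq j\leq m$, the same proofs then give only $3m-1\leq u(K\#jF)\leq3m$.
\end{Remark}

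\begin{Remark}
We have not made the threshold for $k$ explicit. Our argument also does not determine the unknotting numbers of the odd-indexed two-bridge knots in \cite{DKT1}, nor whether $u(K\#J)<u(K)$ can occur.
\end{Remark}

\begin{thebibliography}{DHJM}
\bibitem[AMM]{AMM} A.~Alekseev, A.~Malkin and E.~Meinrenken. Lie group valued moment maps. \emph{J. Differential Geom.} 48 (1998), 445--495.
\bibitem[BH1]{BH1} M.~Brittenham and S.~Hermiller. Unknotting number is not additive under connected sum. \emph{Ann. of Math.} 204 (2026), 795--817. Numbering as in arXiv:2506.24088.
\bibitem[BH2]{BH2} M.~Brittenham and S.~Hermiller. Unknotting number and connected sums: The knots $4_1$ and $5_1$. arXiv:2601.18757, version of December 2026.
\bibitem[Ch]{Ch} Yu.~V.~Chekanov. Lagrangian intersections, symplectic energy, and areas of holomorphic curves. \emph{Duke Math. J.} 95 (1998), 213--226.
\bibitem[DS]{DS} A.~Daemi and C.~Scaduto. Chern--Simons functional, singular instantons, and the four-dimensional clasp number. arXiv:2007.13160.
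\bibitem[DHJM]{DHJM} Y.~Dai, O.~Hayman, A.~Juh\'asz and L.~Morellato. Computations of the slice genus and the unknotting number of links via machine learning. arXiv:2610.10206.
\bibitem[DKT1]{DKT1} A.~Dranowski, Y.~Kabkov and D.~Tubbenhauer. RL unknotter, hard unknots and unknotting number. arXiv:2603.07955.
\bibitem[DKT2]{DKT2} A.~Dranowski, Y.~Kabkov and D.~Tubbenhauer. Unknotting number is strictly subadditive for the trefoil. arXiv:2611.29233.
\bibitem[Fl]{Fl} A.~Floer. Morse theory for Lagrangian intersections. \emph{J. Differential Geom.} 28 (1988), 513--547.
\bibitem[Ga]{Ga} D.~Gabai. Genera of the arborescent links. \emph{Mem. Amer. Math. Soc.} 59 (1986), no.~339.
\bibitem[Go]{Go} W.~M.~Goldman. Invariant functions on Lie groups and Hamiltonian flows of surface group representations. \emph{Invent. Math.} 85 (1986), 263--302.
\bibitem[Ho]{Ho} H.~T.~Horton. A symplectic instanton homology via traceless character varieties. arXiv:1611.09927.
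\bibitem[Kr]{Kr} D.~Krepski. Pre-quantization of the moduli space of flat $G$-bundles over a surface. arXiv:0708.1269.
\bibitem[Lin]{Lin} X.-S.~Lin. A knot invariant via representation spaces. \emph{J. Differential Geom.} 35 (1992), 337--357.
\bibitem[Liv]{Liv} C.~Livingston. Signature invariants related to the unknotting number. arXiv:1710.10530.
\bibitem[Me]{Me} E.~Meinrenken. Twisted $K$-homology and group-valued moment maps. arXiv:1008.1261.
\bibitem[Oh]{Oh} Y.-G.~Oh. \emph{Symplectic topology and Floer homology}, Vol.~2. Cambridge University Press, 2015.
\bibitem[Po]{Po} M.~Po\'zniak. Floer homology, Novikov rings and clean intersections. \emph{Amer. Math. Soc. Transl. Ser.~2} 196 (1999), 119--181.
\bibitem[Sch]{Sch} M.~Schwarz. On the action spectrum for closed symplectically aspherical manifolds. \emph{Pacific J. Math.} 193 (2000), 419--461.
\bibitem[Tr]{Tr} T.~Treloar. The symplectic geometry of polygons in the 3-sphere. arXiv:math/0009193.
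\bibitem[Vi]{Vi} C.~Viterbo. Symplectic topology as the geometry of generating functions. \emph{Math. Ann.} 292 (1992), 685--710.
\bibitem[WW]{WW} K.~Wehrheim and C.~Woodward. Floer field theory for tangles. arXiv:1503.07615.
\bibitem[We]{We} H.~Wendt. Die gordische Aufl\"osung von Knoten. \emph{Math. Z.} 42 (1937), 680--696.
\end{thebibliography}

\end{document}
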